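# Certifying Sparse Classifiers: Sharp Thresholds for Integrality Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed integer formulation of $\ell_0$-regularized classification has one binary variable per feature. Integrality generation (Dedieu, Hazimeh and Mazumder, 2021) solves it while leaving most of these variables continuous. We determine how many of them must be binary, for logistic regression with $p$ independent Gaussian features and $k$ equal nonzero coefficients. For every $\gamma\in[0,1)$, we find the sample size, including its leading constant, above which fewer than $k+p^\gamma$ binary variables suffice. The lower bounds hold against every data-dependent choice of these variables, and integrality generation attains the same thresholds. There are up to three phases. In the first, only the $k$ true features need to be binary. In the second, an intermediate power of $p$ is needed. In the third, all but a vanishing fraction of the variables must be binary, although the optimal classifier is easy to find. The third phase exists exactly when the ridge penalty is below an explicit level, and it disappears when $k=o(\log p)$.

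**Keywords:** sparse classification, $\ell_0$ regularization, mixed integer programming, integrality generation, phase transitions

## 1. Introduction

Given samples $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$, $i\in[n]$, we study the problem

$$
\min_{\|\beta\|_\infty\le M}\ P(\beta):=\frac1n\sum_{i=1}^n f(y_i\langle x_i,\beta\rangle)+\lambda_0\|\beta\|_0+\lambda_2\|\beta\|_2^2,
\qquad f(m)=\log(1+e^{-m}).
\tag{1}
$$

Its standard formulation as a mixed integer program (MIP) has $p$ binary variables. The integrality generation algorithm (IGA) of Dedieu et al. (2021) enforces integrality on a small set $I$, solves the resulting relaxation, and enlarges $I$ until the solution is integral. In their experiments, IGA reduced solution times from hours to seconds. They explained this by an analogy with the Lasso, but gave no bound on $|I|$.

Two questions follow. How many binary variables does a certificate of optimality need? Does IGA find a set of about that size?

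We answer both for independent Gaussian features and equal coefficients, when there are enough samples to find the true support easily. The control parameter is $\omega=n\tau^2/(2\log p)$. Here $\tau$ is the slope of the relaxed penalty at zero, equal to $\lambda_0/M$ in the big-M formulation.

A natural guess is that, apart from the support, one needs only the features whose gradient at the optimum exceeds $\tau$. These make up a polynomially small fraction of all features. We show that the guess gives the right exponent under heavy ridge regularization. Under light regularization, the true answer can be $(1-o(1))p$.

**Related Work and Contributions:** The quantity we study comes from integer programming, and our methods come from high-dimensional probability.

**Computation:** Exact methods for sparse learning include those of Bertsimas et al. (2016), Hazimeh et al. (2022) and Liu et al. (2026). Safe screening (Deza and Atamtürk, 2022) fixes variables, whereas IGA relaxes them. A set of variables whose integrality suffices to prove optimality is a form of *backdoor* (Williams et al., 2003; Dilkina et al., 2009; Fischetti and Monaci, 2013). Paat et al. (2022) bound a related *integrality number*, which allows integrality constraints on linear combinations, in terms of subdeterminants. We borrow their term for the coordinate version. To our knowledge, sharp asymptotics for this quantity were not known for any sparse learning problem.

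**Statistical Properties:** Wainwright (2009) found the sharp threshold for support recovery by the Lasso. Pilanci et al. (2015) gave conditions under which the fully continuous Boolean relaxation is exact. Cifuentes and Li (2026) bound the gap of a semidefinite relaxation on Gaussian data. These results concern a single convex program. A partial relaxation consists of exponentially many, and our lower bounds must also allow $I$ to depend on the data in any way.

**Our Contributions:**

- We find the sharp threshold for each budget of $k+p^\gamma$ binary variables, and for leaving $p^\delta$ variables continuous (Theorem 1).
- We characterize when almost all variables must be binary (Proposition 1 and Corollary 1).
- We prove that integrality generation attains the threshold for each budget (Theorem 2).
- We find the thresholds for $k=o(\log p)$, where a polynomial saving is always possible (Theorem 3).

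### 1.1 Preliminaries and Notation

Write $L=\log p$ and $z_i=y_ix_i$. The matrix $Z$ has rows $z_i$ and columns $Z_j$. Let $g$ be the first term in (1), and let $\phi(x)=\lambda_0\mathbf 1\{x\ne0\}+\lambda_2x^2$.

Limits are taken as $p\to\infty$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ do not depend on $p$ and may change between occurrences. For random variables, $\|\cdot\|$ is the $L^2$ norm. With $\mathrm{Ent}$ denoting binary entropy,

$$
f(m)=\max_{0\le\alpha\le1}\{\mathrm{Ent}(\alpha)-\alpha m\},\qquad\text{attained at }\alpha=-f'(m).
\tag{2}
$$

### 1.2 Relaxations Considered

Relaxing a binary variable replaces $\phi$ by a convex function $\psi\le\phi$ on $[-M,M]$. We treat two choices.

| Relaxation | $\psi(x)$ | Slope $\tau$ |
|---|---|---|
| Big-M | $\lambda_0\lvert x\rvert/M+\lambda_2x^2$ | $\lambda_0/M$ |
| Envelope | convex envelope of $\phi$ | $\min_{0<x\le M}\phi(x)/x$ |

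The first is used by Dedieu et al. (2021). The second is the perspective relaxation (Frangioni and Gentile, 2006). It equals $\tau|x|$ up to $|x|=\min\{M,\sqrt{\lambda_0/\lambda_2}\}$ and equals $\phi$ from there on. The two coincide when $\lambda_2=0$. Setting $\lambda'=\lambda_2$ for the first and $\lambda'=0$ for the second, we have

$$
\tau|x|+\lambda'x^2\le\psi(x)\le\tau|x|+\lambda_2x^2 .
\tag{3}
$$

## 2. Integrality Generation

For $I\subseteq[p]$, the partial relaxation minimizes

$$
P_I(\beta)=g(\beta)+\sum_{j\in I}\phi(\beta_j)+\sum_{j\notin I}\psi(\beta_j)
$$

over $\|\beta\|_\infty\le M$. We call $I$ *exact* if $\min P_I=\min P$. The *integrality number* is

$$
\iota=\min\{|I|:\ I\text{ is exact}\}.
$$

A coordinate $j\notin I$ is *fractional* if $\psi(\beta_j)<\phi(\beta_j)$.

> **Algorithm 1: Integrality Generation.** Starting from a set $I$, repeat:
>
> 1. Compute a minimizer $\beta$ of $P_I$. If no coordinate is fractional, return $\beta$.
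> 2. Enlarge $I$ by one of the following rules.
>    - **Rule A.** Add every $j\notin I$ with $\beta_j\neq0$.
>    - **Rule B.** Keep a counter for each index, initially zero. Raise the counters of all $j\notin I$ at speeds $|\beta_j|$ until one reaches $1$. Add the indices whose counters equal $1$.

Rule A is the rule of Dedieu et al. (2021). Rule B adapts the primal–dual covering rule of Bar-Yehuda and Even (1981). Under either rule, the returned vector solves (1) and the final set is exact.

## 3. Statistical Properties: Sharp Thresholds

### 3.1 Assumptions

**Data.** Let $S\subset[p]$ have size $k$, and put $N=[p]\setminus S$. Let $\theta$ equal $k^{-1/2}$ on $S$ and zero on $N$. The samples are independent, with $x_i\sim\mathcal N(0,I_p)$ and

$$
\mathbb P(y_i=1\mid x_i)=(1+e^{-s\langle x_i,\theta\rangle})^{-1}
$$

for a fixed $s\in(0,\infty)$. Put $t_i=\langle z_i,\theta\rangle$. The component of $z_i$ orthogonal to $\theta$ is standard Gaussian and independent of $t_i$. In particular, the *null columns* $Z_j$, $j\in N$, are independent standard Gaussian vectors, independent of $Z_S$.

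**Assumption 1 (Scaling).** We have $k\to\infty$, $n/(kL)\to\infty$, and

$$
\frac{\log n}{L}\to\kappa\in[0,1),\quad
k\lambda_0\to\ell\in(0,\infty),\quad
\lambda_2\to\lambda\in[0,\infty),\quad
\frac{n\tau^2}{2L}\to\omega\in(0,\infty).
$$

It follows that $k\tau^2\to0$. Since $\tau\ge\lambda_0/M$, we also have $M\sqrt k\to\infty$. For the envelope, $\tau^2\ge4\lambda_0\lambda_2$ forces $\lambda=0$. Thus $\lambda'\to\lambda$ for both relaxations.

**Population problem.** Let $t$ have the law of $t_i$, and let $\xi\sim\mathcal N(0,1)$ be independent of $t$. For $u\in[0,1]$, $\rho\in\mathbb R$ and a square-integrable $H=H(t,\xi)$, define

$$
w_u=\sqrt u\,t+\sqrt{1-u}\,\xi,\qquad
V(u,\rho,H)=\mathbb E f(\rho w_u+H)+\lambda\rho^2+\ell u .
$$

This is the objective of a classifier that keeps a fraction $u$ of the true features and receives an extra margin $H$ for free. Let $\rho_*>0$ minimize $V(1,\cdot,0)$, and set

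$$
V_*=V(1,\rho_*,0),\qquad \sigma^2=\mathbb E f'(\rho_*t)^2 .
$$

**Assumption 2 (The true model beats the empty model).** $V_*<\log2$.

Both assumptions hold throughout. We show in Appendix A.4 that w.h.p. (1) has a unique minimizer, with support $S$. This support is easy to find: because $n\gg kL$, it consists w.h.p. of the $k$ indices with the largest $|\sum_i z_{ij}|$.

### 3.2 Main Results

Write $\bar H=\mathbb E[H\mid t]$. For $a,b>0$, define

$$
\Gamma(H)=V_*-\inf_{u,\rho}V(u,\rho,H),\qquad
\|H\|_{a,b}=\max\Big\{\frac{\|\bar H\|}{\sqrt a},\frac{\|H\|}{\sqrt b}\Big\},\qquad
\Lambda(a,b)=\sup_{H\neq0}\frac{\Gamma(H)_+^2}{\|H\|_{a,b}^2}.
$$

The thresholds are expressed through

$$
\Omega(\gamma)=\max\{(1-\gamma)\sigma^2,\ \Lambda(1-\gamma,1-\kappa)\},\qquad
\Omega_*=\sup_{H\ne0,\ \bar H=0}\frac{\Gamma(H)_+^2}{\|H\|^2}.
$$

**Theorem 1.** *Suppose $k/L^3\to\infty$. Fix $\gamma\in[0,1)$ and $\delta\in(\kappa,1)$. For either relaxation, the following hold w.h.p.*

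1. *If $\omega>\Omega(\gamma)$, then $\iota<k+p^\gamma$. If $\omega<\Omega(\gamma)$, then $\iota\ge k+p^\gamma$.*
2. *If $\omega>(\delta-\kappa)\Omega_*$, then $p-\iota\ge p^\delta$. If $\omega<(\delta-\kappa)\Omega_*$, then $p-\iota<p^\delta$.*

The formula has a simple interpretation. Continuous null features can produce any extra margin $H$, at the price $\sqrt{\omega/(1-\kappa)}\,\|H\|$. This reflects the inradius of a Gaussian polytope (Gluskin, 1989). The part $\bar H$ points in the same direction for every subset of $S$. Making the $p^\gamma$ columns best aligned with that direction binary raises the price to $\sqrt\omega\,\|H\|_{1-\gamma,1-\kappa}$. The part $H-\bar H$ points in a different direction for each subset, and no small set of columns blocks all of these. The two levels resemble those of the generalized random energy model (Derrida, 1985).

**Proposition 1.** *We have $\Omega(0)\le1$, and $\Omega(\gamma)\downarrow(1-\kappa)\Omega_*$ as $\gamma\uparrow1$.*

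1. *If $\lambda\rho_*^2\ge\ell$, then $\Omega(\gamma)=(1-\gamma)\sigma^2$ and $\Omega_*=0$.*
2. *If $\lambda\rho_*^2<\ell$, then $\Omega_*>0$. For $\lambda=0$, we have $\Omega_*\ge\ell^2/(4s^2)$.*

Since $\Omega(\gamma)\ge(1-\gamma)\Omega(0)$ and exact sets contain $S$ (Appendix A.5), we obtain the phase diagram.

**Corollary 1.** *In the setting of Theorem 1, the following hold w.h.p., for some $c>0$.*

| Range of $\omega$ | Integrality number |
|---|---|
| $\omega>\Omega(0)$ | $\iota=k$ |
| $(1-\kappa)\Omega_*<\omega<\Omega(0)$ | $p^{c}\le\iota-k\le p^{1-c}$ |
| $\omega<(1-\kappa)\Omega_*$ | $\iota=p-p^{\kappa+\omega/\Omega_*+o(1)}$ |

For example, take $\lambda_2=0$, a fixed $M$, $k\sim p^{1/4}$ and $n\sim Kk^2\log p$. If $K>2M^2/\ell^2$, then $k$ binary variables suffice. If $K<M^2/(4s^2)$, then $(1-o(1))p$ are necessary. In both cases $n$ is polynomially larger than what is needed to find the optimum.

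The next result shows that IGA needs no advance knowledge of which null features matter.

**Theorem 2.** *Let $\gamma\in[0,1)$ and $\omega>\Omega(\gamma)$. Start Algorithm 1 from $I=S$. Use Rule A with the envelope relaxation (which includes big-M when $\lambda_2=0$), or Rule B with either relaxation. Then w.h.p. the algorithm stops with $|I|<k+p^\gamma$.*

By Theorem 1, no rule for choosing binary variables has a better threshold when $k\gg L^3$. For very small supports, the third phase is absent.

**Theorem 3.** *Suppose $k=o(L)$. Then part 1 of Theorem 1 and Theorem 2 hold with $\Omega(\gamma)$ replaced by*

$$
\max\{(1-\gamma)\sigma^2,\ \min(1-\gamma,1-\kappa)\,\Lambda(1,1)\}\ \le\ 1-\gamma .
$$

## 4. Conclusion

We determined how many binary variables are needed to certify a sparse logistic classifier in a Gaussian model, and showed that integrality generation attains the optimal thresholds. Dedieu et al. (2021) expected IGA to work well for large $\lambda_0/M$, and observed that it is fastest on very sparse solutions. Our results identify a threshold in the first quantity and a change of phase diagram in the second.

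The results count binary variables and do not bound the time spent on each subproblem. Correlated features, the hinge loss, the regime $n\asymp k\log p$, and supports of size between $\log p$ and $\log^3p$ remain open. So does the optimality of Rule A for big-M with $\lambda_2>0$.

## Appendix A. Proofs and Technical Details

### A.1 Proof of Proposition 1

Let $\Sigma=\mathbb E[f''(\rho_*t_1)z_1z_1^\top]+2\lambda I_p$. It has an eigenvalue $\mu_0>0$ in the direction $\theta$, and the eigenvalue $\mu_1=\mathbb Ef''(\rho_*t)+2\lambda$ on $\theta^\perp$. Neither depends on $p$.

**Lemma 1.** *For all $u$ and $\rho$, we have $V(u,\rho,0)\ge uV_*+(1-u)\log2$. Moreover, $\ell<\rho_*^2\mu_1/2$.*

*Proof.* The variable $|w_u|$ has the law of $|\xi|$, and $f(m)=\log2+\log\cosh(m/2)-m/2$. Hence

$$
V(u,\rho,0)=\log2+R(\rho^2)-\tfrac12\rho\sqrt u\,\mathbb Et+\ell u,\qquad
R(v)=\mathbb E\log\cosh(\sqrt v\,\xi/2)+\lambda v .
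$$

The function $R$ is concave and $R(0)=0$. For $u>0$, write $\rho=\sqrt u\rho'$ and use $R(u\rho'^2)\ge uR(\rho'^2)$ to get the first claim. The case $u=0$ is immediate.

Stationarity gives $\mathbb Et=4\rho_*R'(\rho_*^2)$. By concavity,

$$
0>V_*-\log2=R(\rho_*^2)-2\rho_*^2R'(\rho_*^2)+\ell\ge\ell-\rho_*^2R'(\rho_*^2).
$$

Gaussian integration by parts gives $R'(\rho_*^2)=\mu_1/2$. ∎

*Proof of Proposition 1.* Lemma 1 gives $\Gamma(0)=0$, and $\Gamma$ is $1$-Lipschitz. Therefore $\Gamma(H)\le\|H\|$ and

$$
\Gamma(H)\le\Gamma(H-\bar H)+\|\bar H\|\le\sqrt{\Omega_*}\|H\|+\|\bar H\|.
$$

It follows that

$$
\Lambda(a,b)\le b,\qquad b\,\Omega_*\le\Lambda(a,b)\le(\sqrt{b\,\Omega_*}+\sqrt a)^2 .
\tag{4}
$$

Also, $\Lambda$ is nondecreasing in each argument and $\Lambda(ca,cb)=c\Lambda(a,b)$. This proves the opening claims.

Put $F_*=-f'(\rho_*t)$, so that $\mathbb E[F_*t]=2\lambda\rho_*$. Apply the tangent inequality for $f$ at $\rho_*t$ and minimize over $\rho$. This gives

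$$
V(u,\rho,H)\ge V_*+(1-u)(\lambda\rho_*^2-\ell)-\sigma\|\bar H\|,
$$

which proves part 1.

For part 2, choose $u\in(\lambda\rho_*^2/\ell,1)$, $\rho=\rho_*/\sqrt u$ and $H=-\rho\sqrt{1-u}\,\xi$. Then $\bar H=0$ and

$$
\Gamma(H)\ge(1-u)(\ell-\lambda\rho_*^2/u)>0.
$$

When $\lambda=0$ we have $\rho_*=s$, and $u=1/2$ gives the stated bound. ∎

### A.2 The Estimator on the True Support

Let $\hat\beta$ minimize $g+\lambda_2\|\cdot\|_2^2$ over vectors supported on $S$. Define

$$
\hat\alpha_i=-f'(\langle z_i,\hat\beta\rangle),\qquad
\hat d=Z^\top\hat\alpha/n=-\nabla g(\hat\beta),
$$

$$
\mathcal B(v)=g(\hat\beta+v)-g(\hat\beta)+\langle\hat d,v\rangle+\lambda'\|v\|_2^2 .
$$

The next lemma uses standard truncation arguments, as in Negahban et al. (2012).

**Lemma 2.** *The following hold w.h.p.*

*(a) For all $\beta$,*

$$
\|\beta\|_2\le C\big(g(\beta)+\sqrt{L/n}\,\|\beta\|_1\big),\qquad
\|Z\beta\|_2\le C\big(\sqrt n\|\beta\|_2+\sqrt L\|\beta\|_1\big).
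$$

*(b) The vector $\hat\beta$ exists, $\max_{j\in S}|\sqrt k\hat\beta_j-\rho_*|=o(1)$, $P(\hat\beta)=V_*+o(1)$, and $\|\hat\alpha\|_2^2/n=\sigma^2+o(1)$.*

*(c) For each fixed $\eta>0$, there are constants $r_0,C_\eta>0$ such that*

$$
\mathcal B(v)\ge\tfrac12v^\top\Sigma v-\eta\|v\|_2^2-C_\eta\tfrac Ln\|v\|_1^2
\quad\text{whenever }\|v\|_2\le r_0 .
$$

*Proof.* Let $\chi$ be bounded and Lipschitz with $\chi(0)=0$, and let $q$ be a function with values in $[0,1]$. By symmetrization, contraction and the bounded differences inequality, w.h.p.

$$
\sup_{\|e\|_1\le c\sqrt{n/L}}\Big|\frac1n\sum_iq(t_i)\chi(\langle z_i,e\rangle)-\mathbb E\,q(t_1)\chi(\langle z_1,e\rangle)\Big|\le C_\chi c+o(1).
\tag{5}
$$

(a) Take $q=1$ and $\chi(m)=\min\{(-m)_+,1\}$. Since $s<\infty$, the expectation in (5) is bounded below over unit vectors. Also $f(m)\ge(-m)_+$. Thus, for small $c$, either $\|\beta\|_1>c\sqrt{n/L}\|\beta\|_2$ or $g(\beta)\ge c'\|\beta\|_2$. This is the first inequality.

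For the second, $Z$ is a Gaussian matrix up to row signs. By a union bound, all submatrices with $\lceil n/L\rceil$ columns have operator norm $O(\sqrt n)$. Split $\beta$ into blocks of this size, in decreasing order of magnitude.

(c) We prove the bound with $\hat\beta$ replaced by any $\beta'$ supported on $S$ with $\|\beta'-\rho_*\theta\|_2\le r_0$. Choose a Lipschitz $\chi$ such that

$$
m^2\mathbf 1\{|m|\le K/2\}\le\chi(m)\le m^2\mathbf 1\{|m|\le K\}.
$$

Put $e=v/\|v\|_2$. Since $f$ is convex, $|f'''|\le1$ and $\|Z_S\|_{\rm op}\le2\sqrt n$, the first-order Taylor remainder of $g$ at $\beta'$ is at least

$$
\frac{\|v\|_2^2}{2}\Big[\frac1n\sum_if''(\rho_*t_i)\chi(\langle z_i,e\rangle)-K^2(K+2)r_0\Big].
$$

Choose $K$ large, then $c$ and $r_0$ small. By (5), the bound holds when $\|e\|_1\le c\sqrt{n/L}$. Otherwise its right side is negative, provided $C_\eta$ is large.

(b) The minimizer of $\mathbb Eg+\lambda_2\|\cdot\|_2^2$ is $\rho_p\theta$, where $\rho_p\to\rho_*$. At this point the gradient of $g+\lambda_2\|\cdot\|_2^2$, restricted to $S$, has norm $O_P(\sqrt{k/n})$. The bound just proved and convexity give

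$$
\|\hat\beta-\rho_p\theta\|_2=O_P(\sqrt{k/n}).
$$

The data law is invariant under rotations of $\mathbb R^S$ that fix $\theta$. So the component of $\hat\beta$ orthogonal to $\theta$ has a uniformly distributed direction, and

$$
\sqrt k\,\|\hat\beta-\rho_p\theta\|_\infty=O_P(\sqrt{k\log k/n})=o_P(1).
$$

The remaining claims follow from the law of large numbers, because $f$ and $f'$ are Lipschitz. ∎

In particular, $\hat\beta$ is feasible for (1).

### A.3 A Useful Proposition

We first construct dual certificates for the population problem.

**Lemma 3.** *Let $\omega>\Lambda(a,b)$ and $u\in[0,1)$. There is a function $F=F(t,\xi)\in[0,1]$, with $\bar F\ne0$, such that*

$$
\inf_\rho\{\mathbb E\,\mathrm{Ent}(F)-\rho\,\mathbb E[Fw_u]+\lambda\rho^2\}+\ell u>V_*,
\tag{6}
$$

$$
\max\{\zeta_0\|\bar F\|+\zeta_1\|F-\bar F\|:\ \zeta_0^2\le a,\ \zeta_0^2+\zeta_1^2\le b\}<\sqrt\omega .
\tag{7}
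$$

*Proof.* Fix $\omega'\in(\Lambda(a,b),\omega)$. By the definition of $\Lambda$ and Lemma 1, the quantity $V(u,\rho,H)+\sqrt{\omega'}\|H\|_{a,b}-V_*$ is at least

$$
\max\Big\{\big(\sqrt{\omega'}-\sqrt{\Lambda(a,b)}\big)\|H\|_{a,b},\ (1-u)(\log2-V_*)-\|H\|\Big\}\ge c>0 .
$$

Insert (2). The resulting expression is convex and continuous in $(\rho,H)$. It is concave and weakly upper semicontinuous in $F$ on the weakly compact set $\{0\le F\le1\}\subset L^2$. By the minimax theorem (Sion, 1958), some $F$ satisfies

$$
\mathbb E\,\mathrm{Ent}(F)-\mathbb E[F(\rho w_u+H)]+\lambda\rho^2+\ell u+\sqrt{\omega'}\|H\|_{a,b}\ge V_*+c
$$

for all $\rho$ and $H$.

Taking $H=0$ gives (6). Taking also $\rho=0$ shows that $F\neq0$, hence $\bar F\neq0$. Scaling $H$ gives $\mathbb E[FH]\le\sqrt{\omega'}\|H\|_{a,b}$. To obtain (7), apply this to

$$
H=\zeta_0\frac{\bar F}{\|\bar F\|}+\zeta_1\frac{F-\bar F}{\|F-\bar F\|},
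$$

omitting the last term if $F=\bar F$. ∎

The next proposition gives all our upper bounds. It constructs a set $J$ of null features that can safely remain continuous.

**Proposition 2.** *Fix $a,b>0$ with $\omega>\max\{a\sigma^2,\Lambda(a,b)\}$. Let $N_0\subseteq N$ be deterministic, with $|N_0|\le p^{\kappa+b-\eta_1}$ for a fixed $\eta_1>0$. There are constants $\eta_0,C>0$ and a random set $J\subseteq N_0$ for which the following hold w.h.p.*

1. *$|N_0\setminus J|\le|N_0|\,p^{-a+o(1)}$, and $|\hat d_j|\le(1-\eta_0)\tau$ for all $j\in J$.*
2. *Put $U=N\setminus J$. For every $I\supseteq S$ and every feasible $\beta$ with $P_I(\beta)\le P(\hat\beta)$,*

$$
\|\beta-\hat\beta\|_2^2+m_J\le C\,m_U,\qquad
m_J:=\tau\|\beta_{J\setminus I}\|_1,\quad m_U:=\tau\|\beta_{U\setminus I}\|_1 .
\tag{8}
$$

*Proof.* For such $I$ and $\beta$, write

$$
v=\beta-\hat\beta,\qquad A=S\cap\operatorname{Supp}(\beta),\qquad D=S\setminus A,\qquad Q=I\cap N\cap\operatorname{Supp}(\beta).
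$$

Since $P_I(\beta)\le1$, we have $|Q|\le1/\lambda_0=O(k)$ and $m_J+m_U\le1$. Lemma 2(a) and $kL=o(n)$ then give

$$
\|\beta\|_2\le C_0,\qquad \tfrac Ln\|v\|_1^2\le o(1)\|v\|_2^2+C(m_J+m_U)^2 .
\tag{9}
$$

Let $\varepsilon>0$ be a small constant, to be chosen in Step 3.

**Step 1: Construction of $J$.** Apply Lemma 3 and compactness of $[0,1-\varepsilon]$. We obtain a finite family $\mathcal F$ of functions satisfying (7), and a constant $c_\varepsilon>0$. For each $u\le1-\varepsilon$, some $F\in\mathcal F$ satisfies

$$
\mathbb E\,\mathrm{Ent}(F)-\rho\,\mathbb E[Fw_u]+\lambda\rho^2+\ell u\ge V_*+c_\varepsilon
\quad\text{for all }|\rho|\le C_0 .
\tag{10}
$$

Let $J$ consist of the $j\in N_0$ such that

$$
|\langle Z_j,h\rangle|\le\sqrt{2aL}\,\|h\|_2
\quad\text{for }h=\hat\alpha\text{ and for }h=(\bar F(t_i))_{i\le n},\ F\in\mathcal F .
\tag{11}
$$

These vectors $h$ depend only on $Z_S$. Part 1 follows from Gaussian tails, Markov's inequality and $a\sigma^2<\omega$. Likewise, $\max_{j\in N}|\hat d_j|\le C\tau$.

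**Step 2: If $|D|\ge\varepsilon k$, then $m_U$ is bounded below.** Put $u=|A|/k$. Let $\theta_A$ equal $|A|^{-1/2}$ on $A$ and zero elsewhere, and write

$$
\theta_A=\sqrt u\,\theta+\sqrt{1-u}\,e_A .
$$

Here $e_A$ is a unit vector in $\mathbb R^S\cap\theta^\perp$. If $A=\emptyset$, set $\theta_A=0$ and let $e_A$ be any fixed unit vector in this subspace.

For $F\in\mathcal F$, define $\alpha_i=F(t_i,\langle z_i,e_A\rangle)$ and $d=Z^\top\alpha/n$. There are at most $|\mathcal F|2^k$ vectors $\alpha$, each a function of $Z_S$. The estimates below hold for all of them simultaneously.

Since $k=o(n)$, Hoeffding's inequality and a net argument in $\mathbb R^S$ give

$$
\tfrac1n\textstyle\sum_i\mathrm{Ent}(\alpha_i)=\mathbb E\,\mathrm{Ent}(F)+o(1),\qquad
\big\|d_S-\mathbb E[Ft]\,\theta-\mathbb E[F\xi]\,e_A\big\|_2=o(1).
$$

Consequently $\langle d_S,\beta_S\rangle=\rho\,\mathbb E[Fw_u]+o(1)$, where $\rho=\langle\theta_A,\beta\rangle$. Hoeffding's inequality also gives

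$$
\alpha/\sqrt n=(\|\bar F\|+o(1))\,h_0+(\|F-\bar F\|+o(1))\,h_1,
$$

where $h_0,h_1$ are orthonormal and $h_0$ is proportional to $(\bar F(t_i))_i$.

Call $j\in N$ *exceptional* if $\langle Z_j,h_0\rangle^2+\langle Z_j,h_1\rangle^2$ exceeds $4L$, or if $j\in N_0$ and it exceeds $2bL$. Given $Z_S$, these events are independent, and their probabilities sum to at most $p^{\kappa-\eta_1}+1$. By Chernoff's inequality and a union bound, every $\alpha$ has at most

$$
q=\lceil C(k+p^{\kappa-\eta_1})\rceil=o(n/L)
$$

exceptional indices. We take $C$ large enough that $|Q|\le q$.

A chi-square bound and a union bound show that any $2q$ entries of $d_N$ have squared norm $O(qL/n)=o(1)$. By (9), the exceptional indices and $Q$ therefore contribute $o(1)$ to $\langle d,\beta\rangle$.

Every other $j\in N$ has $|d_j|\le C\tau$. If also $j\in J$, then (7) and (11) give $|d_j|\le\tau$. Now choose $F$ as in (10), and apply (2) and (3):

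$$
P_I(\beta)\ge V_*+c_\varepsilon-Cm_U-o(1).
$$

Since $P_I(\beta)\le V_*+o(1)$, we conclude that $m_U\ge c_\varepsilon/(2C)$.

**Step 3: Conclusion.** If $m_U\ge m_0$ for a constant $m_0>0$, then (8) follows from (9). So assume $m_U<m_0$, with $m_0\le\varepsilon$ small enough that Step 2 forces $|D|<\varepsilon k$.

We have $\hat d_S=2\lambda_2\hat\beta_S$. The coordinates in $Q$ satisfy

$$
\lambda_0|Q|-C\tau\|v_Q\|_1\ge-C\tau^2\|v\|_2^2/\lambda_0=-o(1)\|v\|_2^2 .
$$

Expanding $P_I(\beta)\le P(\hat\beta)$ around $\hat\beta$ thus yields

$$
\mathcal B(v)+\eta_0m_J\le Cm_U+\lambda_0|D|+o(1)\|v\|_2^2 .
\tag{12}
$$

The constants in (9) and (12) do not depend on $\varepsilon$. Hence $\mathcal B(v)$ and $m_J$ are $O(\varepsilon)$.

On $D$ we have $v=-\hat\beta$, so $\lambda_0|D|=(\ell/\rho_*^2+o(1))\|v_D\|_2^2$. Moreover,

$$
\|v_D\|_2^2\le\|(\Sigma^{-1})_{DD}\|_{\rm op}\,v^\top\Sigma v\le(\mu_1^{-1}+\varepsilon\mu_0^{-1})\,v^\top\Sigma v .
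$$

By Lemma 1, there is $c_1>0$ such that, for all small $\varepsilon$,

$$
\tfrac12v^\top\Sigma v-\lambda_0|D|\ge3c_1\|v\|_2^2 .
$$

Apply Lemma 2(c) with $\eta=c_1$. If $\|v\|_2>r_0$, then convexity and (9) give

$$
\mathcal B(v)\ge\mathcal B(r_0v/\|v\|_2)\ge c_1r_0^2-O(\varepsilon^2).
$$

This contradicts $\mathcal B(v)=O(\varepsilon)$ for small $\varepsilon$. Therefore $\|v\|_2\le r_0$, and (12) becomes

$$
c_1\|v\|_2^2+\eta_0m_J\le Cm_U+C(m_J+m_U)^2 .
$$

Since $m_J+m_U=O(\varepsilon)$, the last term can be absorbed for small $\varepsilon$. This proves (8). ∎

### A.4 Proof of Theorem 1: Upper Bounds

Take $I=[p]\setminus J$ in Proposition 2. Then $m_U=0$, so $\hat\beta$ is the unique minimizer of $P_I$. Since $P_I\le P$ and $P_I(\hat\beta)=P(\hat\beta)$, the set $I$ is exact.

By (4), we may always take $N_0=\emptyset$ and $a,b$ small. Thus, for every $\omega>0$, w.h.p. $\hat\beta$ is the unique solution of (1), and

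$$
\min P=V_*+o(1).
\tag{13}
$$

For part 1, take $N_0=N$. By homogeneity of $\Lambda$, we can choose $a>1-\gamma$ and $b>1-\kappa$. Then $|U|\le p^{1-a+o(1)}<p^\gamma$.

For part 2, take $|N_0|=\lceil2p^\delta\rceil$. By (4), we can choose $b>\delta-\kappa$ and $a$ small. Then $|J|\ge p^\delta$. ∎

### A.5 Proof of Theorem 1: Lower Bounds

**First-order conditions.** For $j\in S$, we have $\tau|\hat\beta_j|=o(\lambda_0)$, so $\psi(\hat\beta_j)<\phi(\hat\beta_j)$. Hence every exact set contains $S$.

An exact set also contains every $j\in N$ with $|\hat d_j|>\tau$. Otherwise, a small change in coordinate $j$ would decrease $P_I$ below $P(\hat\beta)$. Given $Z_S$, these events are independent and have probability $p^{-\omega/\sigma^2+o(1)}$. This settles the case $\omega<(1-\gamma)\sigma^2$.

Two cases remain:

- **Case 1:** $\omega<\Lambda(a,b)$, where $a=1-\gamma$ and $b=1-\kappa$.
- **Case 2:** $\omega<b\,\Omega_*$, where $b=\delta-\kappa$.

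We show that exactness confines most continuous columns to a polytope with a controlled number of facets. We then count the columns in that polytope.

**Step 1: Nearly orthogonal directions.** In each case there are $u,\rho,H$ and $\nu>0$ with

$$
V_*-V(u,\rho,H)>\sqrt\omega\,\nu,\qquad \zeta_0^2+\zeta_1^2<b,
\qquad\text{where }\zeta_0=\frac{\|\bar H\|}{\nu},\ \ \zeta_1=\frac{\|H-\bar H\|}{\nu}.
$$

In Case 1 we also have $\zeta_0^2<a$, and in Case 2 we have $\bar H=0$. By continuity, we may assume that $0<u<1$, that $H$ is bounded, and that $\zeta_1>0$. In Case 1 we may also assume $\zeta_0>0$.

Fix $\eta>0$ such that

$$
V_*-V(u,\rho,H)>(1+3\eta)\sqrt\omega\,\nu,\qquad \zeta_0^2+\zeta_1^2+2\eta<b,
$$

and put $T=\lceil p^{\zeta_1^2+\eta}\rceil$.

Choose deterministic sets $A_1,\dots,A_T\subset S$, each of size $\lfloor uk\rfloor$, with

$$
|\langle e_{A_r},e_{A_{r'}}\rangle|\le C\sqrt{L/k}\quad\text{for }r\neq r'.
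$$

Random sets have this property by Hoeffding's inequality for their intersections. Define vectors in $\mathbb R^n$ by

$$
w_i^r=\langle z_i,\theta_{A_r}\rangle,\qquad H_i^r=H(t_i,\langle z_i,e_{A_r}\rangle).
$$

In Case 1, let $h_0$ be the unit vector in the direction $(\bar H(t_i))_i$. In Case 2, let $h_0=0$. Let $h_r$ be the unit vector in the direction of the component of $H^r$ orthogonal to $h_0$.

Functions of two jointly Gaussian variables with correlation $\varrho$ have correlation at most $|\varrho|$ in absolute value, by Hermite expansion. Apply this to $H-\bar H$, conditionally on $t$. Together with sub-Gaussian concentration and a union bound, it gives w.h.p., uniformly in distinct $r,r'\in[T]$,

$$
|\langle h_r,h_{r'}\rangle|\le C\sqrt{L/k}=o(1/L),\qquad
\big\|H^r/\sqrt n-\nu(\zeta_0h_0+\zeta_1h_r)\big\|_2=o(1),
\tag{14}
$$

$$
\frac1n\sum_if(\rho w_i^r+H_i^r)=\mathbb Ef(\rho w_u+H)+o(1).
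\tag{15}
$$

**Step 2: The polytope.** Let $I$ be any exact set. For each $r$, fix $\beta_S=\rho\theta_{A_r}$ and $\beta_{I\cap N}=0$. Minimize $g(\beta)+\sum_{j\notin I}\psi(\beta_j)$ over the other coordinates in $[-M,M]$, and call the minimum $W_r$.

At a minimizer, put $\alpha_i^r=-f'(\langle z_i,\beta\rangle)$ and $d^r=Z^\top\alpha^r/n$. Optimality and (2) give

$$
W_r=\frac1n\sum_i\big[\mathrm{Ent}(\alpha_i^r)-\rho\,\alpha_i^rw_i^r\big]-\sum_{j\notin I}\psi^*(d_j^r),
\qquad \psi^*(d)=\max_{|x|\le M}\{dx-\psi(x)\}\ge0 .
\tag{16}
$$

Exactness and (13) imply $W_r+\lambda\rho^2+\ell u\ge V_*-o(1)$. In (16), bound $\mathrm{Ent}(\alpha^r_i)$ using (2) with $m=\rho w_i^r+H_i^r$. By (15),

$$
\langle\alpha^r,H^r\rangle/n\ge V_*-V(u,\rho,H)-o(1).
$$

The vectors $\tilde\alpha_r=\alpha^r/\sqrt n$ lie in the unit ball. By (14), they satisfy

$$
\langle\tilde\alpha_r,\zeta_0h_0+\zeta_1h_r\rangle\ge(1+3\eta)\sqrt\omega .
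\tag{17}
$$

Next, $W_r\ge0$ and (16) give $\sum_{j\notin I}\psi^*(d_j^r)\le C$. If $|d|\ge(1+\eta)\tau$, then (3) gives $\psi^*(d)\ge c\tau^2$, on taking $|x|$ to be a small multiple of $\tau$. So for each $r$, at most $C/\tau^2\le n$ indices $j\notin I$ have $|d^r_j|\ge(1+\eta)\tau$.

Therefore all but at most $nT$ of the columns outside $I$ lie in

$$
\mathcal K=\big\{x\in\mathbb R^n:\ |\langle x,\tilde\alpha_r\rangle|\le(1+2\eta)\sqrt{2\omega L}\ \text{ for all }r\le T\big\}.
$$

**Step 3: The Gaussian measure of $\mathcal K$.** Fix the data and let $G\sim\mathcal N(0,I_n)$ be a new random vector. All estimates in this step are uniform in the $\tilde\alpha_r$.

Let $\mathcal W=[\zeta_1\sqrt{2L},\zeta_1\sqrt{2L}+1]$. Its standard Gaussian measure is $\pi=p^{-\zeta_1^2+o(1)}$, so $T\pi\to\infty$. Set $\epsilon_r=\pm1$ if $\pm\langle G,h_r\rangle\in\mathcal W$, and $\epsilon_r=0$ otherwise. Let $v_r$ be the component of $\tilde\alpha_r$ orthogonal to $h_0$ and $h_r$.

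We claim that, with probability $1-o(1)$:

- (i) each of the values $+1$ and $-1$ is taken by $(1+o(1))T\pi$ of the $\epsilon_r$;
- (ii) $\|\sum_r\epsilon_r\tilde\alpha_r\|_2=o(T\pi)$;
- (iii) $\sum_r|\epsilon_r|\,|\langle G,v_r\rangle|\le L^{1/4}T\pi$.

By (14), for $r\ne r'$ the joint density of $\langle G,h_r\rangle$ and $\langle G,h_{r'}\rangle$ is $1+o(1)$ times the product density at points of size $O(\sqrt L)$. Chebyshev's inequality gives (i). The same estimate gives $|\mathbb E\epsilon_r\epsilon_{r'}|=o(\pi^2)$, so

$$
\mathbb E\Big\|\sum_r\epsilon_r\tilde\alpha_r\Big\|_2^2\le2T\pi+o(T^2\pi^2).
$$

This proves (ii). Claim (iii) follows from Markov's inequality, because $\epsilon_r$ and $\langle G,v_r\rangle$ are independent.

*Case 1.* Under (i) and (iii), some $r$ has $\epsilon_r=1$ and $|\langle G,v_r\rangle|\le2L^{1/4}$. These two events are jointly independent of $\langle G,h_0\rangle$. If in addition $\langle G,h_0\rangle\in[\zeta_0\sqrt{2L},\zeta_0\sqrt{2L}+1]$, then (17) implies $G\notin\mathcal K$. Hence

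$$
\mathbb P(G\notin\mathcal K)\ge p^{-\zeta_0^2-o(1)} .
\tag{18}
$$

*Case 2.* Put $Y=\sum_r\epsilon_r\tilde\alpha_r/\sum_r|\epsilon_r|$. Under (i)–(iii), inequality (17) gives

$$
\|Y\|_2=o(1),\qquad \langle G,Y\rangle\ge(1+3\eta)\sqrt{2\omega L}-o(\sqrt L).
$$

Every $x\in\mathcal K$ satisfies $\langle x,Y\rangle\le(1+2\eta)\sqrt{2\omega L}$. So the median of $\operatorname{dist}(G,\mathcal K)$ eventually exceeds $2\sqrt L$. Distance is $1$-Lipschitz, and Gaussian concentration gives

$$
\mathbb P(G\in\mathcal K)\le p^{-2}.
\tag{19}
$$

**Step 4: Counting columns.** The polytope depends on the null columns, so we need a uniform bound. We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Consider a class of sets with shatter coefficient $\mathbb S$, and $m$ independent points with law $\mu$ and empirical law $\mu_m$. Put $\Delta=\log\mathbb S(2m)+\log(4p)$. With probability at least $1-2/p$, every set in the class satisfies

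$$
\mu-\mu_m\le2\sqrt{\mu\Delta/m},\qquad \mu_m-\mu\le2\sqrt{\mu_m\Delta/m}.
$$

These imply $m\mu/2-2\Delta\le m\mu_m\le2m\mu+4\Delta$.

Apply this to the $m=p-k$ null columns, and to intersections of $2T$ halfspaces in $\mathbb R^n$ together with their complements. Here $\Delta\le CnTL=p^{\kappa+\zeta_1^2+\eta+o(1)}$.

In Case 1, Step 2 and (18) give

$$
|I\cap N|\ge p^{1-\zeta_0^2-o(1)}-p^{\kappa+\zeta_1^2+\eta+o(1)}\ge p^\gamma,
$$

because $1-\zeta_0^2>\max\{\gamma,\ \kappa+\zeta_1^2+2\eta\}$.

In Case 2, Step 2 and (19) give

$$
p-|I|\le p^{\kappa+\zeta_1^2+\eta+o(1)}<p^\delta .
$$

The high-probability events used here do not depend on $I$. The bounds therefore hold for all exact sets simultaneously. ∎

### A.6 Proof of Theorem 2

Take $J$ and $U$ as in the proof of part 1 in Appendix A.4, so that $L|U|=o(p^\gamma)$. In each round, $I\supseteq S$ and the minimizer $\beta$ satisfies (8). It suffices to show that the algorithm adds $O(L|U|)$ indices.

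**Rule B.** By (8), at least a fraction $1/(1+C)$ of the counter increase in each round goes to $U$. Counters never exceed $1$, so their total is at most $(1+C)|U|$. Every added index contributes $1$ to this total.

**Rule A.** Suppose a round adds $q_U$ indices from $U$ and $q_J$ from $J$. Put $v=\beta-\hat\beta$. Since $m_U\le\tau\sqrt{q_U}\|v\|_2$, inequality (8) gives $m_U\le C\tau^2q_U$. By Lemma 2(a), (8) and (9),

$$
\|Zv\|_2^2/n\le C\big(\|v\|_2^2+(m_J+m_U)^2\big)\le C\tau^2q_U .
$$

Let $\alpha_i=-f'(\langle z_i,\beta\rangle)$ and $d=Z^\top\alpha/n$. Optimality gives $|d_j|\ge\tau$ at every added index. For the added indices in $J$, we therefore have $|d_j-\hat d_j|\ge\eta_0\tau$.

For any set $E$ of at most $\lceil n/L\rceil$ such indices, $\|Z_E\|_{\rm op}\le C\sqrt n$. Since $f'$ is $1$-Lipschitz,

$$
|E|\,\eta_0^2\tau^2\le\frac{\|Z_E^\top(\alpha-\hat\alpha)\|_2^2}{n^2}\le\frac{C\|Zv\|_2^2}{n}\le C\tau^2q_U .
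$$

Thus $\min\{q_J,n/L\}\le Cq_U$.

For the envelope, each fractional coordinate has $|d_j|=\tau$. Almost surely, no $n+1$ distinct null columns lie in an affine hyperplane under any choice of signs. So there are at most $n$ fractional coordinates. Every other nonzero coordinate costs at least $\lambda_0$, so there are at most $1/\lambda_0\le n$ of those.

Hence $q_J\le2n$, which gives $q_J\le CLq_U$. Summing over the rounds completes the proof. ∎

### A.7 Proof of Theorem 3

The condition $k\gg L^3$ was used only for the near-orthogonality in (14). Recall that $\Lambda(m,m)=m\Lambda(1,1)\le m$.

**Upper bounds.** Choose $a>1-\gamma$ and $b>1-\kappa$ with $\omega>\max\{a\sigma^2,\Lambda(m,m)\}$, where $m=\min\{a,b\}$. Lemma 3, applied with parameters $(m,m)$, gives certificates satisfying $\sqrt m\,\|F\|<\sqrt\omega$.

Repeat the proof of Proposition 2 with $N_0=N$, imposing (11) also for all the vectors $\alpha$ of its Step 2. There are at most $|\mathcal F|2^k=p^{o(1)}$ of them, so part 1 is unchanged. Every nonexceptional $j\in J$ now satisfies

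$$
|d_j|\le\sqrt{2mL}\,\|\alpha\|_2/n\le\tau .
$$

The rest of that proof, and Appendices A.4 and A.6, apply as before.

**Lower bound.** The first-order argument is unchanged. Suppose $\omega<\Lambda(m,m)$, where now $m=\min\{1-\gamma,1-\kappa\}$. Choose $u,\rho,H,\nu$ as in Appendix A.5, with $\zeta_0:=\|H\|/\nu<\sqrt m$. Take $T=1$, $h_0=H^1/\|H^1\|_2$ and $\zeta_1=0$.

Step 2 of Appendix A.5 gives $\zeta_0\|\tilde\alpha_1\|_2\ge(1+3\eta)\sqrt\omega$. A one-dimensional Gaussian tail estimate then yields (18). Step 4 gives

$$
|I\cap N|\ge p^{1-\zeta_0^2-o(1)}-CnL\ge p^\gamma .
$$

∎
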